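\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,upgreek}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\allowdisplaybreaks

\begin{document}

\title{On the best rate of convergence of independent properly weighted samples to the target distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Consider independent importance samples with random weights whose conditional means are the unnormalised importance weights, assumed to have a finite supremum $M$. Taking the weights as sojourn times gives a jump process. For exponential weights, Malefaki and Iliopoulos bounded its total variation distance to the target by $e^{-t/M}$. We ask how far the exponent can be improved when the law of each weight is a function of its mean, chosen without knowledge of the problem or of $M$. We construct weights, less variable than the exponential ones, for which the distance is at most $Ce^{-3.15\,t/M}$ with an absolute constant $C$. We also prove that no choice gives $O(e^{-3.23\,t/M})$ for all problems, even on a two--point space. If the coefficient of variation of each weight, given the sample, is at most $\sigma$, the best exponent is asymptotic to $2\uppi^{2}\sigma^{2}$ as $\sigma\to0$, and gamma weights attain it to first order.
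\end{abstract}


\section{Introduction}

In importance sampling (IS), independent draws $X_{0},X_{1},\ldots$ from a distribution $g$ stand in for draws from a target distribution $\pi$. Usually the ratio $w=\dd\pi/\dd g$ can be evaluated only in the form $\kappa w$, where $\kappa>0$ is unknown. The sample is properly weighted (Liu and Chen, 1998) if $X_{n}$ carries a possibly random weight $\xi_{n}$ with $\E\{\xi_{n}|X_{n}\}=\kappa w(X_{n})$. One then estimates $\E_{\pi}(h)$ by
\begin{equation}\label{estimator}
\hat h_{n}=\frac{\sum_{j<n}\xi_{j}h(X_{j})}{\sum_{j<n}\xi_{j}}.
\end{equation}

Malefaki and Iliopoulos (2005) turned such a sample into a jump process $(Y_{t})_{t\geqslant0}$, which stays at $X_{n}$ for a time $\xi_{n}$, and studied the convergence of the law of $Y_{t}$ to $\pi$. For independent draws, exponentially distributed weights and $w^{*}=\sup w<\infty$, their Proposition 3.1 gives the total variation bound
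\begin{equation}\label{old}
\|\Prob(Y_{t}\in\cdot)-\pi\|\leqslant\exp\{-t/\kappa w^{*}\}.
\end{equation}
These weights can be generated without knowing $\kappa$ or $w^{*}$. Their drawback is that they double the asymptotic variance of (\ref{estimator}), compared with deterministic weights.

Other weight distributions have received attention too. Sahu and Zhigljavsky (2003) used geometric weights. Andral et al.\ (2024) allowed general integer weights and found those of least variance. For the latter and independent draws, Bertholom et al.\ (2026) obtained geometric ergodicity from an exponential moment of $w$. Bozzi (2026) studied the exponential convergence of a regenerative sampler through the coupling of spread--out renewal processes, for which Bardet et al.\ (2015) give quantitative bounds. A parallel literature concerns samplers that return one of a {\em fixed} number $n$ of draws. There the error $(1-1/w^{*})^{n}$ of the independence Metropolis--Hastings algorithm (Mengersen and Tweedie, 1996; Wang, 2022) is minimax (Shin et al., 2026). Since $Y_{t}$ uses about $t/\kappa$ draws, one might expect the exponent in (\ref{old}) to be optimal as well. We know of no earlier result that improves it for all problems without a known bound on the weights, or that limits the improvement over all weight distributions.

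Here we do both. Let the draws be independent and $w^{*}<\infty$, and let the conditional law of $\xi_{n}$ be determined by the number $\kappa w(X_{n})$, through a rule which is the same for all $(\pi,g,\kappa)$. Let $\Lambda$ be the supremum of those $\lambda$ for which some rule always gives a distance $O(\exp\{-\lambda t/\kappa w^{*}\})$. We prove that
\begin{equation}\label{main}
3.15<\Lambda<3.23 .
\end{equation}
Thus $\Lambda=3.2$ to one decimal place; we do not find its exact value. Most of the gain comes from a very simple choice. If $E_{n},E_{n}'$ are independent standard exponential variates, the weights
\begin{equation}\label{simple}
\xi_{n}=\kappa w(X_{n})\,\frac{1+E_{n}+E_{n}'}{3}
\end{equation}
achieve every $\lambda<3$, and they multiply the asymptotic variance of IS by $11/9$ instead of $2$. We also find the price of speed when the weights must be nearly deterministic. If $\Lambda(\sigma^{2})$ is the same supremum over rules whose coefficient of variation is at most $\sigma$, then
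\begin{equation}\label{main2}
\Lambda(\sigma^{2})\sim2\uppi^{2}\sigma^{2}\quad\mbox{as }\sigma\to0 .
\end{equation}
(The upright $\uppi$ denotes the number $3.14159\ldots$) In our positive results the constant in front of the exponential does not depend on the problem, although we do not compute it. The negative results hold even if it is allowed to depend on the problem.

The proofs borrow several ideas. It is classical that exponential rates in renewal theory are governed by the roots of a transform equation (Stone, 1965). To control the roots for a whole family of problems we pass to analytic functions omitting a half--line, as Tannenbaum (1980) did for the gain margin problem of control theory. Our sufficient condition is akin to the negative imaginary condition of Lanzon and Petersen (2008). The upper bound in (\ref{main}) combines the harmonic renewal measure (Greenwood et al., 1982) with a test function subject to two sign conditions, in the manner of linear programming bounds (Cohn and Elkies, 2003).

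Section 2 defines the exponent of a weighting rule and gives a sufficient and a necessary condition for a given rate. Section 3 applies these to examples, which include our constructions. Section 4 gives the limits that apply to every rule. The longer proofs are collected in an Appendix.


\section{Weighting rules and their exponents}

By a {\em problem} we mean a triple $(\pi,g,\kappa)$, where $\kappa>0$ and $\pi$, $g$ are probability distributions on a measurable space $\mathcal X$ such that $\pi$ has a bounded density $w$ with respect to $g$. We write $w^{*}=\sup_{x}w(x)$.

\begin{definition}
A weighting rule is a Markov kernel $F=(F_{m})_{m\geqslant0}$ on $[0,\infty)$ such that $F_{m}$ has mean $m$. It is the scale rule with multiplier $Z$ if $F_{m}$ is the law of $mZ$ for all $m$, where $Z\geqslant0$ and $\E Z=1$.
\end{definition}

Given a rule and a problem, let $(X_{n},\xi_{n})_{n\geqslant0}$ be iid pairs such that $X_{n}\sim g$ and, given $X_{n}=x$, $\xi_{n}\sim F_{\kappa w(x)}$. Following Malefaki and Iliopoulos (2005), put
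\[
S_{n}=\sum_{j<n}\xi_{j},\qquad N_{t}=\sup\{n:S_{n}\leqslant t\},\qquad Y_{t}=X_{N_{t}} .
\]
Integer weights are allowed. So are zero weights, in which case the draw is skipped. Let
\[
d(t)=\|\Prob(Y_{t}\in\cdot)-\pi\|=\sup_{A}|\Prob(Y_{t}\in A)-\pi(A)| .
\]

\begin{definition}
The exponent $\lambda(F)$ of a rule is the supremum of those $\lambda\geqslant0$ such that, for every problem,
\begin{equation}\label{rate}
d(t)=O(\exp\{-\lambda t/\kappa w^{*}\})\quad\mbox{as }t\to\infty .
\end{equation}
The supremum of $\lambda(F)$ over all rules is denoted by $\Lambda$. Its supremum over the rules with $\Var(F_{m})\leqslant\sigma^{2}m^{2}$ for all $m$ is denoted by $\Lambda(\sigma^{2})$.
\end{definition}

For a scale rule with $\Var Z=\sigma^{2}$ and $h\in\mathcal L^{2}(\pi)$, the asymptotic variance of (\ref{estimator}) is $(1+\sigma^{2})\E_{g}\{w^{2}(h-\E_{\pi}h)^{2}\}$, which is $1+\sigma^{2}$ times that of IS. Also, Wald's identity and Lorden's (1970) inequality $\E\{S_{N_{t}+1}-t\}\leqslant\E\xi_{0}^{2}/\E\xi_{0}$ give
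\[
t/\kappa\leqslant\E\{N_{t}+1\}\leqslant t/\kappa+(1+\sigma^{2})w^{*}.
\]
Hence a larger exponent means faster convergence per expected draw.

We will work with transforms. For $\re z<0$ let $G_{A}(z)=\E\{\mathbf 1_{A}(X_{0})\int_{0}^{\xi_{0}}e^{zs}\dd s\}$. Summing over the events $\{S_{n}\leqslant t<S_{n+1}\}$ gives
\begin{equation}\label{transform}
\int_{0}^{\infty}e^{zt}\,\Prob(Y_{t}\in A)\,\dd t=\frac{G_{A}(z)}{1-\E e^{z\xi_{0}}}=-\frac{G_{A}(z)}{z\,G_{\mathcal X}(z)},\qquad\re z<0 .
\end{equation}
With a random variable $Z\geqslant0$ of mean one we associate
\begin{equation}\label{psi}
\varphi(z)=\E e^{zZ},\qquad\psi(z)=\int_{0}^{\infty}e^{zt}\,\Prob(Z>t)\,\dd t=\frac{\varphi(z)-1}{z}.
\end{equation}
Note that $\psi(0)=1$ and that $\psi$ has no zeros in $\re z<0$. The following criterion is proved in the Appendix.

\begin{proposition}\label{sufficient}
Let $\lambda_{0}>0$. Consider a scale rule whose multiplier $Z$ satisfies the following:
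\begin{enumerate}
\item[{\rm(i)}] For every $\lambda<\lambda_{0}$, $\varphi(\lambda)$ is finite and $z\varphi(z)$ is bounded on $\re z\leqslant\lambda$.
\item[{\rm(ii)}] $\im\psi(z)\geqslant0$ whenever $\re z<\lambda_{0}$ and $\im z>0$.
\end{enumerate}
Then for each $\lambda\in(0,\lambda_{0})$ there is a constant $C$, depending only on $\lambda$ and the law of $Z$, such that for every problem
\begin{equation}\label{uniform}
d(t)\leqslant C\exp\{-\lambda t/\kappa w^{*}\},\qquad t\geqslant0 .
\end{equation}
The same holds if $X_{0}$ is any fixed point of $\mathcal X$.
\end{proposition}

The necessary condition is only a little weaker than (ii), and it applies to arbitrary rules.

\begin{proposition}\label{necessary}
Let $\lambda>0$ and let $F$ be a rule satisfying (\ref{rate}) for every problem on a two--point space. Then there is a random variable $Z\geqslant0$ with
\[
\E Z=1,\qquad\Var Z\leqslant\limsup_{m\to\infty}\Var(F_{m})/m^{2},
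\]
whose function $\psi$ extends analytically to $\re z<\lambda$ and takes no value in $(-\infty,0]$ there. For a scale rule, $Z$ is the multiplier.
\end{proposition}

\begin{proof}
Let $mZ_{m}\sim F_{m}$, and let $\psi_{m}$ correspond to $Z_{m}$ as in (\ref{psi}). Fix $m>1$. For $p\in(0,1)$ consider the problem on $\{0,1\}$ with
\[
g(1)=p,\qquad\kappa=pm+1-p,\qquad\pi(1)=pm/\kappa .
\]
Here $\kappa w(0)=1$ and $\kappa w(1)=\kappa w^{*}=m$. By (\ref{transform}), for $\re z<0$,
\[
\pi(1)-z\int_{0}^{\infty}e^{zt}\{\Prob(Y_{mt}=1)-\pi(1)\}\,\dd t=\frac{Q_{m}(z)}{Q_{m}(z)+c},
\]
where $Q_{m}(z)=\psi_{m}(z)/\psi_{1}(z/m)$ and $c=(1-p)/(pm)$. By (\ref{rate}) the left hand side is analytic in $\re z<\lambda$, and at $z=0$ it equals $1/(1+c)$. Hence $Q_{m}$ has a meromorphic extension to this half--plane, which satisfies $Q_{m}(0)=1$ and omits the value $-c$.

The extension does not depend on $p$, whereas $c$ runs through $(0,\infty)$ as $p$ varies. So $Q_{m}$ omits $(-\infty,0)$. It also omits $0$ and $\infty$, because it is either identically one or an open mapping. The principal square roots $Q_{m}^{1/2}$ thus have positive real part and equal one at the origin. They form a normal family, all of whose limits have the same two properties.

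The laws of the $Z_{m}$ are tight. We may therefore let $m\to\infty$ along a sequence such that $Z_{m}$ converges in distribution to some $Z$, while $Q_{m}$ converges locally uniformly to some $Q$ that omits $(-\infty,0]$ and has $Q(0)=1$. For real $z<0$ we have $\psi_{1}(z/m)\to1$, and so $Q(z)=(\E e^{zZ}-1)/z$. Letting $z\uparrow0$ gives $\E Z=1$, and $Q$ is the required extension of $\psi$. The bound on the variance follows from Fatou's lemma.
\end{proof}


\section{Examples}

We first compute the exponents of the customary weights and then construct better ones.

\subsection{Exponential and deterministic weights}

For exponential weights $\varphi(z)=\psi(z)=1/(1-z)$. Proposition \ref{sufficient} applies with $\lambda_{0}=1$, and by Proposition \ref{necessary} the pole at $z=1$ excludes anything larger. The exponent is exactly $1$, in agreement with (\ref{old}).

Suppose next that $\Var(F_{m})=o(m^{2})$ as $m\to\infty$. This covers ordinary IS and the randomly rounded weights of Andral et al.\ (2024). A positive exponent would give $Z\equiv1$ in Proposition \ref{necessary}, but then $\psi(z)=(e^{z}-1)/z$ vanishes at $2\uppi\ii$. Such rules therefore have exponent $0$, even though they converge exponentially fast in many individual problems.

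\subsection{Weights with exponent three and beyond}

For $a\geqslant1$ and $0<c\leqslant e^{a}/a$, let $W$ be a random variable with
\begin{equation}\label{family}
\Prob(W>t)=\begin{cases}1,&0\leqslant t<a,\\ c\,te^{-t},&t\geqslant a.\end{cases}
\end{equation}
Its first two moments are
\begin{equation}\label{moments}
\E W=a+c(1+a)e^{-a},\qquad\E W^{2}=a^{2}+2c(a^{2}+2a+2)e^{-a}.
\end{equation}

\begin{lemma}\label{sine}
Assume that
\begin{equation}\label{sinecond}
I(y):=\int_{0}^{a}(e^{t}-ct)\sin(yt)\,\dd t\geqslant0\quad\mbox{for all }y>0 .
\end{equation}
Let $\Theta$ take values in $(0,1]$ and be independent of $W$. Then $Z=\Theta W/\E\{\Theta W\}$ satisfies condition {\rm(ii)} of Proposition \ref{sufficient} with $\lambda_{0}=\E\{\Theta W\}$.
\end{lemma}

\begin{proof}
For $\re z<1$,
\[
\psi_{W}(z):=\int_{0}^{\infty}e^{zt}\,\Prob(W>t)\,\dd t=\frac{c}{(1-z)^{2}}+\int_{0}^{a}(e^{t}-ct)e^{(z-1)t}\,\dd t .
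\]
In the quadrant $\re z<1$, $\im z>0$, the first term has argument in $(0,\uppi)$. The second term is entire and tends to zero at infinity in the closed quadrant. Its imaginary part is zero on the real axis and equals $I(y)$ at $1+\ii y$, so it is nonnegative in the quadrant by the minimum principle. Hence $\im\psi_{W}\geqslant0$ there. Finally, $\psi(z)=\lambda_{0}^{-1}\E\{\Theta\,\psi_{W}(\Theta z/\lambda_{0})\}$.
\end{proof}

The choice $(a,c)=(1,e)$ will give the weights (\ref{simple}). A longer deterministic part does slightly better. It requires the next lemma, which is proved in the Appendix.

\begin{lemma}\label{numerical}
Condition (\ref{sinecond}) holds for $a=1.75$ and $c=2.93$.
\end{lemma}

\begin{theorem}\label{construction}
{\rm(a)} The weights (\ref{simple}) have exponent exactly $3$, and they satisfy (\ref{uniform}) for every $\lambda\in(0,3)$. Their multiplier has variance $2/9$.

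{\rm(b)} There is a scale rule with exponent greater than $3.15$ whose multiplier is strictly positive and has variance less than $0.19$. For this rule there is an absolute constant $C$ such that, for every problem and every starting point,
\[
d(t)\leqslant C\exp\{-3.15\,t/\kappa w^{*}\},\qquad t\geqslant0 .
\]
\end{theorem}

\begin{proof}
(a) The variable $W=1+E_{n}+E_{n}'$ has the law (\ref{family}) with $(a,c)=(1,e)$. Its mean is $3$ and its variance is $2$. Integration by parts gives
\[
yI(y)=\int_{0}^{1}(e-e^{t})(1-\cos yt)\,\dd t\geqslant0 .
\]
By Lemma \ref{sine} with $\Theta\equiv1$, condition (ii) holds with $\lambda_{0}=3$. So does (i), since $\varphi(z)=e^{z/3}(1-z/3)^{-2}$. By Proposition \ref{necessary}, the pole at $z=3$ excludes a larger exponent.

(b) Take $a=1.75$ and $c=2.93$, which is admissible because $ca=5.1275<e^{a}$. By (\ref{moments}), $\E W=3.15018\ldots$ and $\E W^{2}/(\E W)^{2}=1.187\ldots$ Let $\Theta$ be uniform on $[1-\varepsilon,1]$ and let $Z$ be as in Lemma \ref{sine}. For $\varepsilon=10^{-4}$ we have $\lambda_{0}=(1-\varepsilon/2)\E W>3.15$ and $\Var Z<0.19$. Condition (ii) follows from Lemmas \ref{sine} and \ref{numerical}. Condition (i) follows from $W\geqslant a$ and
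\[
z\,\E e^{z\Theta W}=\E\big\{(e^{zW}-e^{(1-\varepsilon)zW})/(\varepsilon W)\big\}.
\]
Now apply Proposition \ref{sufficient}.
\end{proof}

\subsection{Gamma weights with small variance}

When accurate estimation is the priority, the weights should be randomised only slightly. Expanding $\log\varphi$ to second order suggests that a multiplier of small variance $\sigma^{2}$ moves the zero of $\psi$ at $2\uppi\ii$ to the right by about $2\uppi^{2}\sigma^{2}$. This is the familiar damping rate of a noisy clock (cf.\ Gaspard, 2002). Gamma weights attain this rate in all problems simultaneously, as is shown in the Appendix.

\begin{proposition}\label{gamma}
Let $0<K<2\uppi^{2}$. For all sufficiently small $\sigma>0$, the gamma multiplier with mean $1$ and variance $\sigma^{2}$ satisfies the conditions of Proposition \ref{sufficient} with $\lambda_{0}=K\sigma^{2}$.
\end{proposition}


\section{Limits on the rate of convergence}

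It is easy to see from Proposition \ref{necessary} that $\Lambda$ is finite. The function $\psi^{1/2}$ maps the half--plane $\re z<\lambda$ into the right half--plane and sends $0$ to $1$. The Schwarz--Pick lemma then gives $\psi'(0)\leqslant2/\lambda$. Since $\psi'(0)=\E Z^{2}/2\geqslant1/2$, we get $\Lambda\leqslant4$. By making fuller use of the fact that $\varphi$ is the transform of a positive measure, we can come within $3\%$ of Theorem \ref{construction}(b).

\begin{theorem}\label{limit}
For every weighting rule there is a problem on a two--point space such that
\[
\limsup_{t\to\infty}\ \exp\{3.23\,t/\kappa w^{*}\}\,d(t)=\infty .
\]
Moreover, $3.15<\Lambda<3.23$.
\end{theorem}

For small variances the upper and lower bounds agree to first order.

\begin{theorem}\label{smallvar}
$\displaystyle\lim_{\sigma\downarrow0}\Lambda(\sigma^{2})/\sigma^{2}=2\uppi^{2}$.
\end{theorem}

Both theorems are proved in the Appendix. We close with two comments on their scope.

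\begin{remark}{\rm
Suppose that $M=\kappa w^{*}$ is known, so that the rule may depend on it. Rejection sampling gives the weight $M$ with probability $m/M$ and the weight $0$ otherwise. It has $d(t)\equiv0$, and $\Var(F_{m})=m(M-m)$ is of order $m$ as $m\downarrow0$.

A variance of this order is needed to escape Theorem \ref{limit}. If $\Var(F_{m})=o(m)$ as $m\downarrow0$, its first assertion holds already among the problems with $\kappa w^{*}=M$. To see this, repeat the proof of Proposition \ref{necessary} with mean weights $\delta M$ and $M$ in place of $1$ and $m$, and let $\delta\downarrow0$. The function $Q_{m}$ is replaced by $\psi_{M}(z)/\psi_{\delta M}(\delta z)$, and for $z<0$
\[
0\leqslant1-\psi_{\delta M}(\delta z)\leqslant\tfrac12\,\delta|z|\,\E Z_{\delta M}^{2}\to0 .
\]
Thus $\psi_{M}$ extends to $\re z<\lambda$ and omits $(-\infty,0]$, which is all that the proof of Theorem \ref{limit} uses.
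}\end{remark}

\begin{remark}{\rm
Theorem \ref{construction} does not contradict the minimax result of Shin et al.\ (2026), because the number of draws used by $Y_{t}$ is random. Conversely, Theorem \ref{limit} concerns the jump processes of properly weighted samples and not all sequential samplers. In particular, the rule may not depend on the horizon $t$ or on earlier draws.
}\end{remark}


\section*{Appendix}

\noindent
{\it Proof of Proposition \ref{sufficient}.}
The constants $C_{1},C_{2},\ldots$ below depend only on $\lambda$ and the law of $Z$. Measure time in units of $\kappa w^{*}$. The weight of a point $x$ is then distributed as $v(x)Z$, where $v=w/w^{*}\in[0,1]$. Fix a measurable set $A$ and put
\[
\Delta(t)=\Prob(Y_{t}\in A)-\pi(A),\qquad R(z)=\frac{\int_{A}\psi(vz)\,\dd\pi}{\int_{\mathcal X}\psi(vz)\,\dd\pi}.
\]
We have $G_{A}(z)=\int_{A}v\psi(vz)\,\dd g=\int_{A}\psi(vz)\,\dd\pi/w^{*}$ and $R(0)=\pi(A)$. Thus (\ref{transform}) gives
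\begin{equation}\label{T}
\int_{0}^{\infty}e^{zt}\Delta(t)\,\dd t=\frac{R(0)-R(z)}{z}=:T(z),\qquad\re z<0 .
\end{equation}
We will bound $R$ and $R'$ on the strip $\Sigma=\{-1\leqslant\re z\leqslant\lambda\}$. By conjugation it is enough to consider $\Sigma_{+}=\Sigma\cap\{\im z\geqslant0\}$. Note that $z\in\Sigma_{+}$ implies $vz\in\Sigma_{+}$.

By (i), $(1+|z|)\psi(z)\to\ii$ as $z\to\infty$ in $\Sigma_{+}$. In particular, the nonnegative harmonic function in (ii) is not identically zero, and so it is strictly positive in the open quadrant. On the real axis $\psi>0$. Hence the values of $(1+|z|)\psi(z)$ on $\Sigma_{+}$, together with $\ii$, form a compact subset of $\{\zeta\neq0:0\leqslant\arg\zeta<\uppi\}$. It follows that for some $\alpha<\uppi$,
\begin{equation}\label{sector}
0\leqslant\arg\psi(z)\leqslant\alpha,\qquad|\psi(z)|\geqslant\frac{1}{C_{1}(1+|z|)},\qquad z\in\Sigma_{+}.
\end{equation}
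Multiplying by $e^{-\ii\alpha/2}$ and taking real parts, we obtain
\begin{equation}\label{nocancel}
\Big|\int_{\mathcal X}\psi(vz)\,\dd\pi\Big|\geqslant\cos(\alpha/2)\int_{\mathcal X}|\psi(vz)|\,\dd\pi>0,\qquad z\in\Sigma_{+}.
\end{equation}

By (i) on a slightly larger half--plane and Cauchy's estimate, $\varphi'(z)=O(1/|z|)$ on $\Sigma$. So $|\psi'(z)|\leqslant C_{2}(1+|z|)^{-2}$ there. Using (\ref{sector}) and $v(1+|z|)\leqslant1+v|z|$, we get
\[
v|\psi'(vz)|\leqslant\frac{C_{1}C_{2}\,v\,|\psi(vz)|}{1+v|z|}\leqslant\frac{C_{1}C_{2}\,|\psi(vz)|}{1+|z|}.
\]
Together with (\ref{nocancel}), this shows that $R$ is analytic in a neighbourhood of $\Sigma$, with $|R(z)|\leqslant C_{3}$ and $|R'(z)|\leqslant C_{3}/(1+|z|)$ on $\Sigma$. Consequently $T$ is analytic there too, its singularity at $0$ being removable, and $|T'(z)|\leqslant C_{4}/|z|^{2}$.

By (\ref{T}), $T'$ is the transform of $t\Delta(t)$. Fourier inversion and Cauchy's theorem give, for almost every $t>0$,
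\[
t\Delta(t)=\frac{1}{2\uppi\ii}\int_{\re z=-1}e^{-zt}T'(z)\,\dd z=\frac{1}{2\uppi\ii}\int_{\re z=\lambda}e^{-zt}T'(z)\,\dd z .
\]
Hence $t|\Delta(t)|\leqslant C_{5}e^{-\lambda t}$. This holds for every $t$, because $\Delta$ is right continuous. As $|\Delta|\leqslant1$, we conclude that $|\Delta(t)|\leqslant C_{6}e^{-\lambda t}$ with $C_{6}\geqslant1$, which is (\ref{uniform}).

If $X_{0}=x$ is fixed, the process starts afresh from $g$ at time $\xi_{0}$. The error is then at most
\[
\Prob(\xi_{0}>t)+\E\{|\Delta(t-\xi_{0})|\,\mathbf 1_{\{\xi_{0}\leqslant t\}}\}\leqslant C_{6}\,\E e^{-\lambda(t-\xi_{0})}\leqslant C_{6}\,\varphi(\lambda)e^{-\lambda t},
\]
as required. \qed

\vspace*{3ex}

\noindent
{\it Proof of Lemma \ref{numerical}.}
Suppose first that $q:=y^{2}\geqslant6.5$. Direct integration gives
\[
y(1+y^{2})I(y)=q+B_{1}\cos ay+B_{2}\sin ay,
\]
where $B_{1}=ca-(e^{a}-ca)q$ and $B_{2}=(e^{a}-c)y-c/y$. With $e^{a}=5.754602\ldots$ we find
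\[
B_{1}^{2}+B_{2}^{2}\leqslant0.4\,q^{2}+1.6\,q+9.8+8.6/q .
\]
After division by $q^{2}$ the right hand side is decreasing in $q$, and at $q=6.5$ it is less than $0.92$. Thus $I(y)>0$.

Suppose now that $y^{2}\leqslant6.5$. Put $x=ay$ and $r=x^{2}/10$, so that $r\leqslant2$. Let
\[
n_{j}=\int_{0}^{1}s^{j}(e^{as}-cas)\,\dd s=\sum_{l\geqslant0}\frac{a^{l}}{l!\,(j+l+1)}-\frac{ca}{j+2}.
\]
With an error of less than $10^{-6}$, these numbers are
\[
\begin{array}{c|cccccc}
j&1&3&5&7&9&11\\ \hline
n_{j}&0.026654&0.026475&0.030615&0.030817&0.029528&0.027794
\end{array}
\]
For $s\geqslant0$, $\sin s$ exceeds its Taylor polynomial of degree $11$ by an amount in $[0,s^{13}/13!]$. Also, $e^{t}-ct\geqslant c(1-\log c)>-0.22$ for all $t$. Therefore
\[
\frac{I(y)}{ax}\geqslant\sum_{l=0}^{5}\frac{(-1)^{l}\,n_{2l+1}\,x^{2l}}{(2l+1)!}-\frac{0.22\,x^{12}}{14!}.
\]
Using $r^{6}\leqslant2r^{5}$ and rounding every coefficient downwards, we see that $1000$ times the right hand side is at least
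\[
P(r)=26.65-44.13\,r+25.51\,r^{2}-6.12\,r^{3}+0.81\,r^{4}-0.075\,r^{5}.
\]
The quadratic $P'''(r)=-36.72+19.44\,r-4.5\,r^{2}$ is negative everywhere, and $P''(2)=4.46$. So $P$ is convex on $[0,2]$ and lies above its tangent at $1.5$. Since $P(1.5)>0.72$ and $0<P'(1.5)<0.13$, we get $P>0.5$ on $[0,2]$. \qed

\vspace*{3ex}

\noindent
{\it Proof of Proposition \ref{gamma}.}
Put $k=\sigma^{-2}$, so that $\varphi(z)=(1-z/k)^{-k}$ and $\lambda_{0}=K/k$. For large $k$ condition (i) is clear. The function $\psi$ is real on the real axis and tends to zero at infinity in $\re z\leqslant\lambda_{0}$. By the minimum principle it is enough to show that $\im\psi(z)\geqslant0$ for $z=\lambda_{0}+\ii y$, $y>0$. Fix $y_{0}$ with $\sqrt{2K}<y_{0}<2\uppi$.

For $y\geqslant y_{0}$, Bernoulli's inequality gives
\[
|\varphi(z)|^{-2}=\Big(1+\frac{|z|^{2}-2K}{k^{2}}\Big)^{k}\geqslant1+\frac{y_{0}^{2}-2K}{k}\geqslant1+\frac{K^{2}}{k^{2}y_{0}^{2}}\geqslant\frac{|z|^{2}}{y^{2}},
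\]
as soon as $k$ exceeds a threshold that does not depend on $y$. Hence
\[
|z|^{2}\im\psi(z)=y+\im\{\bar z\varphi(z)\}\geqslant y-|z||\varphi(z)|\geqslant0 .
\]

As $k\to\infty$, $\psi(z)\to(e^{z}-1)/z$ locally uniformly in the plane, and so do the derivatives. Thus, uniformly in $0<y\leqslant y_{0}$,
\[
\frac{\im\psi(\lambda_{0}+\ii y)}{y}=\int_{0}^{1}\re\psi'(\lambda_{0}+\ii sy)\,\dd s\longrightarrow\frac{1-\cos y}{y^{2}}.
\]
The limit is bounded away from zero on $(0,y_{0}]$, which completes the proof. \qed

\vspace*{3ex}

The proof of Theorem \ref{limit} rests on the following inequality.

\vspace*{1ex}

\noindent
{\bf Lemma A.1.}
{\it Let $Z\geqslant0$ have mean one and let $\lambda>0$. Suppose that $\psi$ extends analytically to $\re z<\lambda$ and omits $(-\infty,0]$ there. Let $f\geqslant0$ be a compactly supported $C^{1}$ function on $[0,\infty)$ with $f(0)=1$ and
\[
L_{f}(y):=\int_{0}^{\infty}\{e^{-t}-f(t)\}\sin(yt)\,\dd t\geqslant0\quad\mbox{for all }y>0 .
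\]
Then
\[
\log\lambda\leqslant J(f):=\int_{0}^{\infty}\frac{(e^{t}-2)f(t)+e^{-t}}{t}\,\dd t .
\]}

\begin{proof}
Using principal logarithms, define
\[
\Phi(u)=2\log u+\log\{\lambda\,\psi(\lambda(1-u))\},\qquad\re u>0 .
\]
Then $\Phi(1)=\log\lambda$. We compute $\Phi(u)$ for real $u>1$ in two ways.

First, let $\nu$ be the law of $\lambda Z$ and let $H=\sum_{n\geqslant1}\nu^{*n}/n$ be its harmonic renewal measure on $[0,\infty)$. We have $\lambda\psi(\lambda(1-u))=\{1-\E e^{-(u-1)\lambda Z}\}/(u-1)$. Expanding the logarithm gives
\begin{equation}\label{first}
\Phi(u)=2\log u-\log(u-1)-\int e^{-(u-1)t}H(\dd t),
\end{equation}
and the integral is finite.

Second, $\im\Phi$ is a bounded harmonic function which changes sign under conjugation. It is therefore the Poisson integral of its boundary values $\theta(y)=\lim_{s\downarrow0}\im\Phi(s+\ii y)$, which exist almost everywhere and are odd in $y$. For $y>0$ the term $2\log u$ contributes $\uppi$ and the other term contributes a number in $[-\uppi,\uppi]$. Hence $0\leqslant\theta(y)\leqslant2\uppi$. Moreover,
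\begin{equation}\label{second}
\Phi(u)-\Phi(1)=\frac{2}{\uppi}\int_{0}^{\infty}\theta(y)\Big\{\frac{y}{1+y^{2}}-\frac{y}{u^{2}+y^{2}}\Big\}\dd y .
\end{equation}
Indeed, both sides are analytic in $\re u>0$ and vanish at $u=1$, and by Poisson's formula they have the same imaginary part.

If $f$ is replaced by $e^{-ut}$ with $u>1$, the expression in braces in (\ref{second}) is $L_{f}(y)$, and Frullani's integral gives $J(f)=2\log u-\log(u-1)$. For such $f$, (\ref{first}) and (\ref{second}) therefore say that
\begin{equation}\label{identity}
\log\lambda=J(f)-\int e^{t}f(t)H(\dd t)-\frac{2}{\uppi}\int_{0}^{\infty}\theta(y)L_{f}(y)\,\dd y .
\end{equation}
This identity is affine in $f$. It thus holds for $f(t)=e^{-2t}p(e^{-t})$ whenever $p$ is a polynomial with $p(1)=1$.

The function in the statement has this form with $p\in C^{1}[0,1]$ and $p(1)=1$. Such a $p$ is a $C^{1}$ limit of polynomials with value $1$ at $1$, so we need only check that the right hand side of (\ref{identity}) is continuous in $p$. Let two such functions $p$ differ by at most $\varepsilon$, together with their derivatives. The difference $\delta$ of the corresponding functions $f$ satisfies
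\[
|\delta(t)|\leqslant\varepsilon e^{-2t}\min\{1,t\},\qquad|\delta'(t)|\leqslant3\varepsilon e^{-2t}.
\]
So the first two terms change by $O(\varepsilon)$, since $\int e^{-t}H(\dd t)<\infty$. Because $\delta(0)=0$, Plancherel's theorem shows that the sine transform $\hat\delta$ of $\delta$ satisfies
\[
\int_{0}^{\infty}(1+y^{2})\hat\delta(y)^{2}\,\dd y=\frac{\uppi}{2}\int_{0}^{\infty}(\delta^{2}+\delta'^{2})\,\dd t=O(\varepsilon^{2}).
\]
By the Cauchy--Schwarz inequality $\int|\hat\delta|=O(\varepsilon)$, and so the third term also changes by $O(\varepsilon)$.

Hence (\ref{identity}) holds for the given $f$. Both subtracted terms are then nonnegative.
\end{proof}

\vspace*{1ex}

\noindent
{\it Proof of Theorem \ref{limit}.}
Let a rule satisfy (\ref{rate}) with some $\lambda>0$ for all two--point problems. By Proposition \ref{necessary}, Lemma A.1 applies. For $b>0$ take
\[
f(t)=\frac{\cosh(b-t)-1}{\cosh b-1}\quad(0\leqslant t\leqslant b),\qquad f(t)=0\quad(t>b).
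\]
This function is nonnegative and $C^{1}$, with $f(0)=1$. The function $\eta(t)=e^{-t}-f(t)$ has $\eta(0)=0$ and satisfies $\eta-\eta''=\mathbf 1_{(0,b)}/(\cosh b-1)$ almost everywhere. Taking sine transforms gives
\[
L_{f}(y)=\frac{1-\cos by}{(\cosh b-1)\,y(1+y^{2})}\geqslant0 .
\]
Thus $\log\lambda\leqslant J(f)$.

To evaluate $J(f)$, let $\gamma$ be Euler's constant and let $\mathcal E(x)=\int_{0}^{x}(e^{t}-1)\,\dd t/t=\sum_{n\geqslant1}x^{n}/(n\cdot n!)$. We use the identity $\int_{0}^{b}(e^{-t}-1)\,\dd t/t+\int_{b}^{\infty}e^{-t}\,\dd t/t=-\log b-\gamma$, and the fact that on $[0,b]$
\[
(e^{t}-2)f(t)+1=\frac{\frac12e^{-b}(e^{2t}-1)-(1+e^{-b})(e^{t}-1)-e^{b}(e^{-t}-1)}{\cosh b-1}.
\]
These give
\[
J(f)=\frac{\frac12e^{-b}\mathcal E(2b)-(1+e^{-b})\mathcal E(b)-e^{b}\mathcal E(-b)}{\cosh b-1}-\log b-\gamma .
\]
Take $b=1.8$. With an error of less than $10^{-5}$,
\[
\mathcal E(3.6)=13.04810,\qquad\mathcal E(1.8)=3.08487,\qquad\mathcal E(-1.8)=-1.22972 .
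\]
The fraction is thus less than $2.3361$, while $\log b+\gamma>1.1649$. Hence $\lambda<e^{1.1712}<3.227$.

It follows that (\ref{rate}) with $\lambda=3.23$ fails for some two--point problem, and that $\Lambda\leqslant3.227$. Theorem \ref{construction}(b) gives $\Lambda>3.15$. \qed

\vspace*{3ex}

\noindent
{\it Proof of Theorem \ref{smallvar}.}
By Propositions \ref{sufficient} and \ref{gamma}, the lower limit is at least $2\uppi^{2}$. Suppose that, for some $K>2\uppi^{2}$, we have $\Lambda(\sigma^{2})>K\sigma^{2}$ along a sequence $\sigma\to0$. For each such $\sigma$, Proposition \ref{necessary} gives a variable $Z$ with $\E Z=1$ and $\Var Z\leqslant\sigma^{2}$ whose function $\psi$ extends to $\re z<K\sigma^{2}$ and omits $(-\infty,0]$. We will show that $\psi$ nevertheless has a zero in this half--plane.

The Laplace transform of a nonnegative function is singular at the real point of its line of convergence (Widder, 1941, Chapter II, Theorem 5b). Hence both integrals in (\ref{psi}) converge for $\re z<K\sigma^{2}$. Fix $2\uppi^{2}<K_{1}<K_{2}<K_{3}<K$ and put $r_{j}=K_{j}\sigma^{2}$. Harnack's inequality for $\re\psi^{1/2}$ on the disc $|z|<K\sigma^{2}$ gives $\psi(r_{3})\leqslant\{(K+K_{3})/(K-K_{3})\}^{2}$. There is a constant $C$ such that $se^{sK_{2}/K_{3}}\leqslant C(e^{s}-1)$ for all $s\geqslant0$. Taking $s=r_{3}Z$ we obtain
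\begin{equation}\label{UI}
\E\{Ze^{r_{2}Z}\}\leqslant C\psi(r_{3})=O(1)\quad\mbox{as }\sigma\to0 .
\end{equation}

Let $B$ be the closed disc with centre $2\uppi\ii$ and radius $r_{1}$, and let $V=\sup_{z\in B}|e^{zZ}-1|$. Consider the size--biased probability $\dd\tilde\Prob=Z\,\dd\Prob$. We have $\tilde\E|Z-1|\leqslant\sigma\sqrt{1+\sigma^{2}}$ and $r_{1}\to0$, so $V\to0$ in $\tilde\Prob$--probability. Since $V\leqslant1+e^{r_{1}Z}$, (\ref{UI}) shows that the $\tilde\Prob$--moment of $V$ of order $K_{2}/K_{1}>1$ stays bounded. By uniform integrability,
\[
\sup_{z\in B}|\varphi'(z)-1|\leqslant\tilde\E V\to0 .
\]
Moreover, $|\varphi(2\uppi\ii)-1|=|\E\{e^{2\uppi\ii(Z-1)}-1-2\uppi\ii(Z-1)\}|\leqslant2\uppi^{2}\sigma^{2}$. Hence, for small $\sigma$ and all $z$ on the boundary of $B$,
\[
|\varphi(z)-1-(z-2\uppi\ii)|\leqslant2\uppi^{2}\sigma^{2}+o(\sigma^{2})<r_{1}=|z-2\uppi\ii| .
\]
By Rouch\'e's theorem $\varphi-1$ has a zero in $B$, and so does $\psi$. As $B$ lies in the half--plane $\re z<K\sigma^{2}$, this is a contradiction. \qed


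\section*{References}

\begin{small}
\begin{description}
\item Andral C., Douc R., Marival H. and Robert C.P. 2024. The importance Markov chain. Stochastic Processes and their Applications 171: 104316.
\item Bardet J.-B., Christen A. and Fontbona J. 2015. Quantitative exponential bounds for the renewal theorem with spread--out distributions. arXiv:1504.06184.
\item Bertholom F., Douc R. and Roueff F. 2026. Theoretical comparison of independent--based samplers. arXiv:2612.35556.
\item Bozzi T. 2026. Regenerative rejection sampling. Master's project, EPFL. arXiv:2603.12299.
\item Cohn H. and Elkies N. 2003. New upper bounds on sphere packings I. Annals of Mathematics 157: 689--714.
\item Gaspard P. 2002. The correlation time of mesoscopic chemical clocks. The Journal of Chemical Physics 117: 8905--8916.
\item Greenwood P., Omey E. and Teugels J.L. 1982. Harmonic renewal measures. Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete 59: 391--409.
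\item Lanzon A. and Petersen I.R. 2008. Stability robustness of a feedback interconnection of systems with negative imaginary frequency response. IEEE Transactions on Automatic Control 53: 1042--1046.
\item Liu J.S. and Chen R. 1998. Sequential Monte Carlo methods for dynamic systems. Journal of the American Statistical Association 93: 1032--1044.
\item Lorden G. 1970. On excess over the boundary. The Annals of Mathematical Statistics 41: 520--527.
\item Malefaki S. and Iliopoulos G. 2005. On convergence of importance sampling and other properly weighted samples to the target distribution. arXiv:math/0505045.
\item Mengersen K.L. and Tweedie R.L. 1996. Rates of convergence of the Hastings and Metropolis algorithms. The Annals of Statistics 24: 101--121.
\item Sahu S.K. and Zhigljavsky A.A. 2003. Self--regenerative Markov chain Monte Carlo with adaptation. Bernoulli 9: 395--422.
\item Shin S., Pang J. and Jun K.-S. 2026. Uniform race: parameter--free approximate rejection sampling. arXiv:2609.34639.
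\item Stone C. 1965. On moment generating functions and renewal theory. The Annals of Mathematical Statistics 36: 1298--1301.
\item Tannenbaum A. 1980. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. International Journal of Control 32: 1--16.
\item Wang G. 2022. Exact convergence analysis of the independent Metropolis--Hastings algorithms. Bernoulli 28: 2012--2033.
\item Widder D.V. 1941. The Laplace Transform. Princeton University Press, Princeton.
\end{description}
\end{small}

\end{document}
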